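\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Fm}{{\bf F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\As}{\mathsf{A}}
\newcommand{\Bs}{\mathsf{B}}

\begin{document}

\title{Caching with Multiple Requests, Many Users and Large Libraries: A Gap of $4/3$ for $M\le m/50$ and of $7/5$ for Every Cache Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holding $m$ files is connected by a shared link to $n$ users, each of which stores $M$ file units and requests $L$ files. Ji, Tulino, Llorca and Caire determined the optimal worst-case rate of this network within a factor of $18$. The factor was later lowered to $4$, and to about $2$ for $L=1$. We prove a new converse, valid for arbitrary nonlinear codes, for networks with a large library and many users: $m\ge CL$ and $n\ge Cm/(M+L)$, where $C$ is a very large absolute constant. For these networks, explicit linear schemes are optimal within a factor of $4/3$ when $M\le m/50$, and within $7/5$ for every $M$. If also $M\ge CL$, the scheme of Ji {\it et al.} itself has both guarantees, even against the optimal average rate for uniformly random requests.
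\end{abstract}

\section{Introduction}

Caching lets a network spend storage at the users in order to save transmissions at peak time. Maddah-Ali and Niesen \cite{mn,mndec} showed that on a shared link the saving is much larger when the server sends coded multicast messages. They also proved that their scheme is optimal within a constant factor. How much a better code could still gain, when caches and messages may be arbitrary functions of the library, remains open.

In \cite{ji}, Ji {\it et al.} studied the network in which each of $n$ users has a cache of size $M$ and asks for $L$ of the $m$ files, as a small-cell base station does on behalf of its terminals. They built a delivery scheme from the local chromatic number of a conflict graph, and showed that its rate is at most $18$ times a cut-set bound. Sengupta and Tandon \cite{st} reduced the gap to $11$, and Ghasemi and Ramamoorthy \cite{gr} reduced it to $4$.

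For $L=1$, Wang {\it et al.} \cite{wbw} obtained a gap of $2.315$. Yu {\it et al.} \cite{yma} obtained $2.00884$, and $2$ for large libraries. Their first converse was recently extended to all $L$ by Lu {\it et al.} \cite{lu}. When there are many users and $L\ll M\ll m$, the achievable rate is close to $Lm/M$, and this converse gives only half of that value.

In this work we narrow the gap for networks with many users. We assume $m\ge CL$ and $n\ge Cm/(M+L)$ for an absolute constant $C$, and obtain two results. First, the optimal worst-case rate is determined within a factor of $4/3$ for $M\le m/50$, and within $7/5$ for all $M$. Second, if also $M\ge CL$, these factors are attained by the scheme of \cite{ji}, and they hold for uniformly random requests as well. Both results improve on the factor $2$ already for $L=1$. We do not improve the known factors outside these assumptions.

The main step is to choose requests that form a Hankel array. Such an array involves few files, but its corner entry is always new. This yields a partial differential inequality for the entropy of the library given some codewords, caches and files, which we integrate against an explicit weight. Averaging entropies over users and files is standard \cite{tian,yma}, and shifted requests already appear in \cite{st,yma}. Our treatment of large caches iterates inequalities adapted from the two converses of \cite{yma}.

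\section{Network Model and Problem Formulation}

We use the model of \cite{ji}, and write $[k]=\{1,\dots,k\}$. The files $W_1,\dots,W_m$ are independent and uniform on $\mathbb{F}_2^B$. Each user $u\in[n]$ requests $L$ distinct files $f_{u,1},\dots,f_{u,L}$, which form column $u$ of the request matrix $\Fm$. Throughout, $1\le L\le m$ and $0\le M\le m$.

\begin{defn}
{\bf (Caching Phase)} Before $\Fm$ is known, user $u$ stores $Z_u$, an arbitrary function of the library with at most $MB$ bits. \hfill$\lozenge$
\end{defn}

\begin{defn}
{\bf (Delivery Phase)} Given $\Fm$, the server broadcasts $X_\Fm$, an arbitrary function of the library with at most $R_\Fm B$ bits. User $u$ estimates its files from $(X_\Fm,Z_u,\Fm)$. \hfill$\lozenge$
\end{defn}

We consider sequences of codes whose error probability, maximized over users and request matrices, vanishes as $B\to\infty$. The optimal worst-case rate $R^*(M,L)$ is the infimum of $\max_\Fm R_\Fm$ over such sequences. The optimal average rate $\bar R^*(M,L)$ is the infimum of $\EE[R_\Fm]$ for uniformly random $\Fm$. Clearly $\bar R^*\le R^*$. Our bounds are expressed through
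\[
x=\frac{m}{M+L}.
\]

\section{Achievable Schemes}

Let $R^{\rm LC}(M,L)$ be the worst-case rate of the local chromatic number scheme of \cite{ji}, and let $t=nM/m$. We need only the following part of its analysis.

\begin{theorem}[Ji {\it et al.} \cite{ji}]\label{th:lc}
For integer $t$, $R^{\rm LC}(M,L)\le L(n-t)/(t+1)$. For other $t$, it is at most the linear interpolation of these values. \hfill$\square$
\end{theorem}

When $M/L$ is bounded we use a second scheme. It is the decentralized scheme of \cite{mndec}, transposed so that request matrices play the part of users. Its caches are coded, as in the small-cache schemes of \cite{cfl,gv}. We include it for completeness and claim no novelty for it.

\begin{theorem}\label{th:tr}
For every $n$, the rate $R^{\rm TR}(M,L)=Lx$ is achievable. \hfill$\square$
\end{theorem}

\begin{IEEEproof}
Let $\theta=L/(M+L)$, and let $\nu$ be the number of request matrices. Split file $f$ into packets $W_{f,\Tc}$ of relative size $\theta^{|\Tc|}(1-\theta)^{\nu-|\Tc|}$, one for each set $\Tc$ of request matrices. For each $\ell\in[L]$ and each nonempty set $\Sc$ of request matrices, user $u$ stores
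\[
\bigoplus_{\Fm'\in\Sc}W_{f'_{u,\ell},\,\Sc\setminus\{\Fm'\}},
\]
where $f'_{u,\ell}$ denotes an entry of $\Fm'$. This takes at most $L(1-\theta)/\theta=M$ file units. Given $\Fm$, the server sends all packets $W_{f,\Tc}$ with $\Fm\in\Tc$, at rate $\theta m=Lx$. If $\Fm\notin\Tc$, then $W_{f_{u,\ell},\Tc}$ is the only unsent term of the sum stored for $\Sc=\Tc\cup\{\Fm\}$, so user $u$ recovers it. Rounding packet sizes down leaves a bounded number of bits, which are sent uncoded.
\end{IEEEproof}

\section{Performance Analysis}

For $M>0$, Theorem \ref{th:lc} gives a bound that does not depend on $n$:
\begin{equation}\label{eq:lc}
R^{\rm LC}(M,L)\le L\left(\frac mM-1\right).
\end{equation}
Indeed, for $t\in[j,j+1]$ with integer $0\le j<n$, the interpolation of $(n+1)/(t+1)$ equals $(n+1)(2j+2-t)/((j+1)(j+2))$. This is at most $n/t$, because $t(2j+2-t)\le(j+1)^2$ and $(n+1)(j+1)\le n(j+2)$.

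We write $R^{\rm ach}=\min\{R^{\rm LC},R^{\rm TR}\}$. For $L\ll M\ll m$, both $R^{\rm TR}$ and the bound \eqref{eq:lc} are close to $Lm/M$. For comparison, take $L=1$ and let $m/M\le\min\{m,n\}$ be an integer. The converse behind the factor $2.00884$ is then at most $(m/M-1)/2$ \cite[Remark 6]{yma}.

\section{Converse and Optimality}

Define
\[
\Lambda(x)=\max\{0.756\,x-1,\ 0.715\,(x-1)\}.
\]
The first term is the larger one for $x\ge7$. The following converse is proved in the appendices.

\begin{theorem}\label{th:conv}
For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that $m\ge C_\delta L$ and $n\ge C_\delta x$ imply
\[
R^*(M,L)\ge L\big(\Lambda(x)-\delta x\big).
\]
If also $M\ge C_\delta L$, the same bound holds for $\bar R^*(M,L)$. \hfill$\square$
\end{theorem}

Comparing it with the achievable rates gives our main result.

\begin{theorem}\label{th:gap}
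There is an absolute constant $C$ such that, whenever $m\ge CL$ and $n\ge Cm/(M+L)$,
\[
R^{\rm ach}(M,L)\le
\begin{cases}
\frac43\,R^*(M,L), & 0\le M\le m/50,\\[2pt]
\frac75\,R^*(M,L), & m/50<M\le m.
\end{cases}
\]
If also $M\ge CL$, these inequalities hold with $R^{\rm LC}$ in place of $R^{\rm ach}$ and $\bar R^*$ in place of $R^*$. \hfill$\square$
\end{theorem}

\begin{IEEEproof}
Take $\delta=10^{-6}$, $C_1=\max\{C_\delta,1/\delta\}$ and $C=400C_1$. If $M<C_1L$, then $x\ge200$, so $R^*\ge L(0.755x-1)\ge\frac34R^{\rm TR}$.

Now let $M\ge C_1L$ and $w=m/M$. Then $(1-\delta)w\le x\le w$, and Theorem \ref{th:conv} gives $\bar R^*/L\ge\Lambda(w)-2\delta w$. There are three cases.
\begin{itemize}
\item If $w\ge50$, this is at least $0.755w-1\ge\frac34(w-1)$.
\item If $7/5\le w\le50$, it is at least $0.715(w-1)-10^{-4}\ge\frac57(w-1)$.
\item If $w\le7/5$, we use a single user. By Han's inequality \cite[Theorem 17.6.1]{ct}, the entropy of $L$ files given $Z_1$, averaged over their choice, is at least $(L/m)(m-M)B$. Fano's inequality gives $\bar R^*/L\ge1-1/w\ge\frac57(w-1)$.
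\end{itemize}
The claims follow from \eqref{eq:lc} and $\bar R^*\le R^*$.
\end{IEEEproof}

Theorems \ref{th:tr} and \ref{th:conv} also give $\limsup R^{\rm ach}/R^*\le1/0.756<1.323$ along any sequence of networks with $x\to\infty$ and $n/x\to\infty$. This includes sequences in which $M$ and $L$ stay fixed.

\section{Discussions}

In the networks covered by Theorem \ref{th:gap}, no code can save more than $2/7$ of the rate $R^{\rm ach}$. If a cache holds at most two percent of the library, no code can save more than one quarter.

The constant $C$ given by our proof is far beyond practical network sizes, because the proof needs a group of users for every possible sequence of requests in a reduced library. The results should therefore be read as statements about large networks, uniform in $M$ and $L$. We do not know whether $4/3$ holds for all $n$ and $M$, or whether the gap tends to one in large networks.

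\appendices

\section{Proof of Theorem \ref{th:conv}}

We reduce the network to one with single requests and a bounded number of files.

\begin{defn}
{\bf (Reduced System)} Let $K=N^{N^2+N+1}$. Consider symbols $W_j$, $Z_k$ and $X_d$ for $j\in[N]$, $k\in[K]$ and $d\in[N]^K$. An $(N,\mu,\rho)$ system is a nondecreasing submodular function $h$ on sets of these symbols such that:
\begin{itemize}
\item $h(\{W_j:j\in\Ac\})=|\Ac|$ for all $\Ac\subseteq[N]$, and $h\le N$;
\item $h(X_d,Z_k,W_{d_k})=h(X_d,Z_k)$ and $h(Z_k)\le\mu$ for all $d,k$;
\item the mean of $h(X_d)$, over the vectors $d$ in which all files occur equally often, is at most $\rho$. \hfill$\lozenge$
\end{itemize}
\end{defn}

\begin{prop}\label{prop}
Every $(N,\mu,\rho)$ system satisfies $\rho\ge\Lambda(\xi)-\xi/N$, where $\xi=N/(\mu+1)$. \hfill$\square$
\end{prop}

This is proved in Appendix \ref{app:prop}. Put $\epsilon=\min\{\delta/20,1/12\}$, let $K_\epsilon$ be the value of $K$ for $N=\lfloor2/\epsilon^2\rfloor$, and set $C_\delta=12K_\epsilon/\epsilon^2$. Given a sequence of codes, pass to a subsequence along which all joint entropies of files, caches and codewords, divided by $B$, converge. We work with these limits. By Fano's inequality, a requested file has zero entropy given the codeword and the cache.

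\subsection{Worst-case requests}

Let $R$ be the rate, and set
\[
p=\lceil\epsilon x\rceil,\qquad q=1+\lfloor\epsilon M/L\rfloor,\qquad N=\left\lfloor\frac{m}{pqL}\right\rfloor .
\]
We have $\epsilon(M+L)/2\le qL\le L+\epsilon M$ and $L\le\epsilon m$. Hence $\epsilon^2m/2\le pqL\le3\epsilon m$ and $1/(4\epsilon)\le N\le2/\epsilon^2$. Also $x\ge1/2$, so $p\le3x$ and $pK\le n$.

Form $K$ disjoint groups of $p$ users and $N$ disjoint blocks of $pqL$ files. Split each block into bundles of $L$ files, indexed by $[p]\times\mathbb{Z}_q$. For $d\in[N]^K$ and $v\in\mathbb{Z}_q$, choose a request matrix in which user $i$ of group $k$ asks for bundle $(i,v+k)$ of block $d_k$, for all $i$ and $k$. From these $q$ codewords and its own caches, group $k$ decodes all of block $d_k$.

Let $W_j$ stand for block $j$, $Z_k$ for the caches of group $k$, and $X_d$ for the $q$ codewords. Condition all entropies on the files outside the blocks and divide by $pqL$. The result is an $(N,\mu,\rho)$ system with $\mu=M/(qL)$ and $\rho=R/(pL)$. For this system,
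\[
(1-4\epsilon)x\le p\xi=\frac{pqLN}{M+qL}\le x ,
\]
so Proposition \ref{prop} gives $R/L\ge p\Lambda(\xi)-4\epsilon x$. If $x\le1/\epsilon$, then $p=1$ and $\Lambda(\xi)\ge\Lambda(x)-4\epsilon x$. Otherwise $x>7$, and $p\Lambda(\xi)\ge0.756\,p\xi-p\ge\Lambda(x)-5\epsilon x$. In both cases,
\begin{equation}\label{eq:red}
R\ge L\big(\Lambda(x)-9\epsilon x\big).
\end{equation}

\subsection{Uniformly random requests}

Let $M\ge C_\delta L$, and let $\bar R$ be the average rate. Define $p,q,N$ as above with $L'=\lceil(1-\epsilon)L\rceil$ and $x'=m/(M+L')\in[x,2x]$ in place of $L$ and $x$. Put $n_0=pK\le6xK_\epsilon$. The choice of $C_\delta$ gives
\[
q\ge K,\qquad 2n_0\le n,\qquad n_0L\le\epsilon^2m/2 .
\]
A \emph{skeleton} is a list of $n_0$ distinct users together with pairwise disjoint sets of $L'$ files, one per user. A matrix $\Fm$ contains the skeleton if each listed user requests all files in its set.

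A uniform $\Fm$ contains a skeleton with probability at least $1-\epsilon$. To see this, scan $2n_0$ users until $n_0$ are accepted. Accept a user if at most $\epsilon L$ of its requests are already taken, and then take $L'$ of its other requests. By Markov's inequality, each scanned user is rejected with probability at most $\epsilon/2$. Hence more than $n_0$ users are rejected with probability at most $\epsilon$.

Draw $\Fm$ conditioned on containing a skeleton, and then draw one of its skeletons uniformly. This skeleton is uniformly distributed, since permutations of users and files act transitively on skeletons. Serve each skeleton by the codeword of least entropy among the matrices that contain it. The mean entropy for a uniform skeleton is then at most $\bar R/(1-\epsilon)$.

Now form the groups and blocks after a uniformly random relabeling of users and files. Since $q\ge K$, the requests prescribed for each $(d,v)$ are disjoint, so they form a uniform skeleton. Some relabeling therefore gives a system with $\rho=\bar R/((1-\epsilon)pL')$. As in \eqref{eq:red}, $\bar R\ge(1-\epsilon)L'(\Lambda(x')-9\epsilon x')$. Since $\bar R\ge0$ and $\Lambda(x)\le x$, this implies $\bar R\ge L(\Lambda(x)-20\epsilon x)$. \hfill$\blacksquare$

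\section{Proof of Proposition \ref{prop}}\label{app:prop}

\subsection{Request arrays}

Permutations $\sigma$ of $[K]$ and $\tau$ of $[N]$ act by $W_j\mapsto W_{\tau(j)}$, $Z_k\mapsto Z_{\sigma(k)}$ and $X_d\mapsto X_{\tau\circ d\circ\sigma^{-1}}$. By averaging, we may assume that $h$ is invariant under them.

View a list of $a\le N^2+N$ request vectors as an $a\times K$ array. Call it \emph{balanced} if all words in $[N]^a$ occur equally often as columns. Balanced lists exist, their sublists are balanced, and each word occurs at least $N$ times.

Let $D$ be an $a\times b$ array over $[N]$ with $b\le N$, and let $\Ac\subseteq[N]$. We allow $a=0$ or $b=0$. Choose a balanced list $d^1,\dots,d^a$ and distinct users $k_1,\dots,k_b$ with $d^i_{k_j}=D_{ij}$, and put
\[
\langle D,\Ac\rangle=N-h\big(X_{d^1},\dots,X_{d^a},Z_{k_1},\dots,Z_{k_b},\{W_j:j\in\Ac\}\big).
\]
Any two choices differ by a permutation of the users, so this is well defined. It has the following properties.
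\begin{itemize}
\item It is nonnegative, vanishes for $\Ac=[N]$, and is invariant under relabeling the files.
\item It is unchanged when an entry of $D$ is added to $\Ac$.
\item Adding a row, a column or a file lowers it by an amount in $[0,\rho]$, $[0,\mu]$ or $[0,1]$, respectively.
\item It is supermodular: such a decrease cannot grow when more rows, columns or files are present.
\end{itemize}

\subsection{The first term of $\Lambda$}

We need the following analytic fact, proved in Appendix \ref{app:weight}. Subscripts on smooth functions denote partial derivatives.

\begin{lemma}\label{lem:weight}
There are random variables $0\le\As\le\Bs$ with $\EE[\As+\Bs]<1.6264$ and the following property. Let $\phi$ be a smooth function on $[0,\infty)^2$ that decays exponentially together with its derivatives. If $\phi(a,b)=\phi(b,a)$ and $\phi_{aa}\ge0$, then
\[
\EE\big[\As\phi_a+\Bs\phi_b-\phi-\phi_{ab}\big]+\phi(0,0)\ge0,
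\]
where the functions in the expectation are evaluated at $(\As,\Bs)$. \hfill$\square$
\end{lemma}

\begin{lemma}\label{lem:main}
$(\rho+1)(\mu+1)\ge0.756\,(N-\frac12)$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
Let $H_{a,b}$ be the $a\times b$ Hankel array with entries $i+j-1$. For integers $a,b,s\ge0$, put $y(a,b,s)=\langle H_{a,b},[a+b+s]\rangle$ if $a+b+s\le N$, and $y(a,b,s)=0$ otherwise. We claim that
\begin{align}
y(a+2,b,s)+y(a,b,s)&\ge2y(a+1,b,s),\label{eq:ca}\\
y(a,b+2,s)+y(a,b,s)&\ge2y(a,b+1,s),\label{eq:cb}\\
y(a+1,b+1,s)+y(a,b,s+1)&\ge y(a+1,b,s)+y(a,b+1,s).\label{eq:key}
\end{align}
Let $k=a+b+s$. The right sides vanish unless $k+2\le N$, so assume this.

For \eqref{eq:ca}, start from $(H_{a+2,b},[k+2])$. Delete either the first row and file $1$, or the last row and file $k+2$. Up to relabeling, each deletion gives $(H_{a+1,b},[k+1])$, and the two together give $(H_{a,b},[k])$. Supermodularity yields \eqref{eq:ca}. The same argument with columns yields \eqref{eq:cb}.

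For \eqref{eq:key}, start from $(H_{a+1,b+1},[k+2]\setminus\{a+b+1\})$. Its value is $y(a+1,b+1,s)$, because the omitted file is the corner entry. That file occurs nowhere else in the array. Deleting the last row, the last column, or both therefore gives the values $y(a,b+1,s)$, $y(a+1,b,s)$ and $y(a,b,s+1)$. Supermodularity yields \eqref{eq:key}.

For real $a,b,s\ge0$, let $\tilde y(a,b,s)$ be the mean of $y$ at three independent Poisson variables with means $a,b,s$. This is $e^{-a-b-s}$ times a polynomial, and its partial derivatives are the means of the forward differences of $y$. Thus \eqref{eq:ca}--\eqref{eq:key} become
\[
\tilde y_{aa}\ge0,\qquad \tilde y_{bb}\ge0,\qquad \tilde y_{ab}+\tilde y_s\ge0 .
\]
At the origin, $-\tilde y_a\le\rho+1$ and $-\tilde y_b\le\mu+1$. Since $y(0,0,s)=(N-s)^+$, we also have $-\tilde y_s(0,0,s)=\PP(\mathsf{T}>s)$, where $\mathsf{T}$ is the $N$th arrival time of a unit-rate Poisson process.

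Put $\lambda=\sqrt{(\mu+1)/(\rho+1)}$ and
\[
z(a,b,s)=\tfrac12\big[\tilde y(\lambda a,b/\lambda,s)+\tilde y(\lambda b,a/\lambda,s)\big].
\]
Then $z$ is symmetric in $a,b$ and satisfies the same three inequalities. At the origin, $-z_a=-z_b\le\sqrt{(\rho+1)(\mu+1)}$. For $r>0$ define
\[
\Phi(r)=\frac1r\,\EE\big[z(r\As,r\Bs,r^2/2)-z(0,0,r^2/2)\big].
\]
The function $z$ and its gradient are bounded, so we may differentiate and take limits under the expectation. In particular, $\Phi(\infty)=0$ and $-\Phi(0+)\le1.6264\sqrt{(\rho+1)(\mu+1)}$. Lemma \ref{lem:weight}, applied to $\phi(a,b)=z(ra,rb,r^2/2)$, gives
\begin{align*}
\Phi'(r)&=r^{-2}\,\EE\big[r\As z_a+r\Bs z_b-z+z(0,0,r^2/2)\big]+\EE[z_s]-z_s(0,0,r^2/2)\\
&\ge\EE[z_{ab}+z_s]+\PP(\mathsf{T}>r^2/2)\ \ge\ \PP(\mathsf{T}>r^2/2).
\end{align*}
Integrating over $r$, we get
\[
1.6264\sqrt{(\rho+1)(\mu+1)}\ge\EE\sqrt{2\mathsf{T}}=\sqrt2\,\frac{\Gamma(N+\frac12)}{\Gamma(N)}\ge\sqrt{2N-1}.
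\]
The last step uses $\Gamma(N)^2\le\Gamma(N-\frac12)\Gamma(N+\frac12)$. Finally, $2/1.6264^2>0.756$.
\end{IEEEproof}

Dividing by $\mu+1$ gives $\rho\ge0.756\,\xi-1-\xi/N$ for all $\xi$.

\subsection{The second term of $\Lambda$}

Let $\eta=0.715$. It remains to prove $\rho\ge\eta(\xi-1)-\xi/N$ for $1\le\xi\le7$. Decoding by one user and symmetry give $\rho\ge1-\mu/N\ge(\xi-1)/\xi$, which suffices for $\xi\le4/3$. Assume from now on that $4/3\le\xi\le7$.

Let $D_{a,b}$ be the array with $a$ rows, all equal to $(1,\dots,b)$, and let $Y_b(a,s)=\langle D_{a,b},[s]\rangle$. For integers $0\le b<\xi$ put
\[
u_b=N-b(\mu+1),\qquad V_b=Y_b(0,b)-Y_b(1,b)+\frac1N,\qquad Q_b=\sum_{s=b}^NY_b(0,s).
\]
All three are positive, since $Y_b(0,b)\ge u_b>0$. In the next lemma, the first inequality uses the chain step behind \cite[Lemma 2]{yma}. The second adapts the shifted requests with a common file behind \cite[Theorem 4]{yma}.

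\begin{lemma}\label{lem:large}
For $1\le b<\xi$, we have $V_{b-1}\ge V_b+\dfrac{u_b^2}{2Q_b}$ and $Q_{b-1}\ge Q_b+\dfrac{u_b^2}{2V_b}$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
Both parts use the bound $\sum_{i\ge0}(u-if)^+\ge u^2/(2f)$ for $u,f>0$.

By supermodularity and the decoding of file $b$,
\[
Y_{b-1}(0,b-1)-Y_{b-1}(1,b-1)\ge Y_b(0,b-1)-Y_b(1,b).
\]
So $V_{b-1}-V_b\ge f$, where $f=Y_b(0,b-1)-Y_b(0,b)$. The sequence $Y_b(0,\cdot)$ is convex by symmetry and supermodularity, so $Y_b(0,b+i)\ge u_b-if$. It is nonnegative and vanishes at $N$. Hence $f>0$ and $Q_b\ge u_b^2/(2f)$, which proves the first inequality.

For $b\le s\le N$, append to $D_{a,b-1}$ the column with entries $\max\{b,s-a+i\}$, $i\in[a]$. Let $e(a,s)$ be the value of this array with file set $[s]$. Then $e(0,s)=Y_b(0,s)$, $e(a,b)=Y_b(a,b)$ and $e(a,N)=0$. Passing from $(a,s)$ to $(a+1,s+1)$ adds one row, whose last entry is $s+1$. Supermodularity gives
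\[
Y_{b-1}(a,s)-Y_{b-1}(a+1,s)\ge e(a,s)-e(a+1,s+1).
\]
Sum this up to $s=N-1$ along the diagonals starting at $(0,s)$ for $b\le s<N$, and at $(a,b)$ for $1\le a\le N^2$. The diagonals are disjoint and use at most $N^2+N$ rows. The left sides are nonnegative and telescope in $a$, so
\[
Q_{b-1}-Y_{b-1}(0,b-1)\ge Q_b+\sum_{a=1}^{N^2}Y_b(a,b).
\]
Now $Y_{b-1}(0,b-1)\ge u_b$, $Y_b(a,b)\ge(u_b-aV_b)^+$ and $N^2V_b\ge u_b$. The second inequality follows.
\end{IEEEproof}

Let $\Pi_b=Q_bV_b/(\mu+1)^2$ and $\gamma(k)=\frac\eta2k^2(k-1)$. Multiplying the two inequalities of Lemma \ref{lem:large} gives, with $k=\xi-b$,
\begin{equation}\label{eq:rec}
\Pi_{b-1}\ge\Pi_b+k^2+\frac{k^4}{4\Pi_b}.
\end{equation}
We show by downward induction on $b\ge1$ that $\Pi_{b-1}\ge\gamma(k+1)$ whenever $k\ge1/3$.

If $1/3\le k\le3$, then $4k\ge\frac34(k+1)^2$, and \eqref{eq:rec} gives $\Pi_{b-1}\ge2k^2\ge\gamma(k+1)$.

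If $3<k\le6$, then $\Pi_b\ge\gamma(k)\ge k^2/2$ by induction. The right side of \eqref{eq:rec} increases with $\Pi_b$ in this range, so we may replace $\Pi_b$ by $\gamma(k)$. The claim then reduces to
\[
\frac{k}{2\eta(k-1)}\ge\Big(\frac{3\eta}2-1\Big)k+\frac\eta2 .
\]
The left side decreases in $k$ and the right side increases. At $k=6$ they equal $0.839\ldots$ and $0.7925$, so the inequality holds.

Thus $\Pi_0\ge\gamma(\xi)$. Since $Q_0=N(N+1)/2$ and $V_0\le\rho+1/N$,
\[
\rho\ge\frac{N}{N+1}\,\eta(\xi-1)-\frac1N\ge\eta(\xi-1)-\frac\xi N .
\]
This proves Proposition \ref{prop}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:weight}}\label{app:weight}

\subsection{The distribution}

Define the increasing, convex, twice continuously differentiable function
\[
G(v)=\begin{cases}1+v+v^2/4-v^3/12,&0\le v\le1,\\ (11+15v)/12,&v\ge1.\end{cases}
\]
Let $\Delta=G-G'$. It equals $v(6+6v-v^2)/12$ on $[0,1]$ and is positive for all $v>0$. Let $P$ be a positive solution of $P'/P=G'/\Delta$ on $(0,\infty)$. Near zero, $P$ is $v^2$ times a positive analytic function, so $P(0)=P'(0)=0$. Differentiation gives $P''=PGG''/\Delta^2\ge0$. Put
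\[
J=P+P'=\frac{PG}{\Delta},\qquad \vartheta=\frac{2}{GJ},\qquad \Psi(a,b)=\vartheta(b^2)P(ab).
\]
Then $\Psi(0,b)=\Psi_a(0,b)=0$. With $G,G',\Delta$ evaluated at $b^2$,
\begin{equation}\label{eq:diag}
\int_0^b\Psi_{aa}\,da=\Psi_a(b,b)=\frac{2bG'}{G^2},\qquad
\int_0^b(b-a)\Psi_{aa}\,da=\Psi(b,b)=\frac{2\Delta}{G^2}.
\end{equation}
Hence $\Psi_{aa}\ge0$ is a probability density on the wedge $0<a<b$. Let $(\As,\Bs)$ have this density, so that $\PP(\Bs>b)=1/G(b^2)$.

By \eqref{eq:diag} and an integration by parts,
\[
\EE[\As+\Bs]=2\EE[\Bs]-\EE[\Bs-\As]=\int_0^\infty\frac{2G'}{G^2}\,db=\int_0^\infty\Big(1-\frac1{G(b^2)}\Big)\frac{db}{b^2}.
\]
On $[0,1]$ we use the tangent bound $1/G(v)\ge1/(1+v)-(G(v)-1-v)/(1+v)^2$. This part of the integral is at most
\[
\int_0^1\left(\frac1{1+b^2}+\frac{b^2/4-b^4/12}{(1+b^2)^2}\right)db=\frac{5\pi}{16}-\frac16<0.8151 .
\]
The remaining part equals
\[
\int_1^\infty\frac{15b^2-1}{b^2(11+15b^2)}\,db=\frac{180}{11\sqrt{165}}\arctan\sqrt{\frac{11}{15}}-\frac1{11}<0.8113 .
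\]So $\EE[\As+\Bs]<1.6264$.

\subsection{A sign condition}

Let $\mathcal{E}=a\partial_a+b\partial_b$. We show that on the wedge
\begin{equation}\label{eq:sign}
(\mathcal{E}+1)\Psi+\Psi_{ab}\le0 .
\end{equation}
Since $P'/J=G'/G$ and $J'/J=G'/G+G''/\Delta$, we have
\[
\zeta(v):=-\frac{v\vartheta'}{\vartheta}=\frac{v(2P'+P'')}{J}=\frac{2vG'}{G}+\frac{vG''}{\Delta}.
\]
Differentiating $\Psi$ then gives
\[
(\mathcal{E}+1)\Psi+\Psi_{ab}=\vartheta(b^2)J(ab)\big[1+\zeta(ab)-2\zeta(b^2)\big].
\]
It therefore suffices to prove $\zeta(v)-1\le2(\zeta(v')-1)$ for $v\le v'$. On $(0,1]$,
\[
\zeta(v)-1=(84-12v-33v^2+5v^3)\cdot\frac{v}{12+12v+3v^2-v^3}\cdot\frac{v}{6+6v-v^2}.
\]
The first factor lies in $[44,84]$, and the other two are positive and increasing. Since $84<2\cdot44$, this settles $v'\le1$. On $[1,\infty)$, $\zeta(v)=30v/(11+15v)$ exceeds one and increases, which settles the remaining cases.

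\subsection{The inequality}

Let $\mathcal{L}\phi=(\mathcal{E}-1)\phi-\phi_{ab}+\phi(0,0)$. We must show $\EE[\mathcal{L}\phi]\ge0$. Put $g(b)=\phi(b,b)$ and $\alpha=\phi_{aa}\ge0$. By symmetry, $\phi_a(b,b)=g'(b)/2$. Taylor's formula on the wedge gives $\phi=\phi^0+\phi^1$, where
\[
\phi^0=g(b)-\frac{b-a}{2}\,g'(b),\qquad \phi^1=\int_a^b(\tau-a)\,\alpha(\tau,b)\,d\tau .
\]

For the first term,
\[
\mathcal{L}\phi^0=\int_0^b\tau g''(\tau)\,d\tau-\frac{b(b-a)+1}{2}\,g''(b).
\]
Using \eqref{eq:diag} and $\Delta=G-G'$, we find
\[
\EE[\mathcal{L}\phi^0]=\int_0^\infty b\,g''(b)\left(\frac1G-\frac{\Delta}{G^2}-\frac{G'}{G^2}\right)db=0 .
\]

For the second term,
\[
\mathcal{L}\phi^1=\int_a^b\Big((\tau-a)\,[(\mathcal{E}+1)\alpha](\tau,b)+\alpha_b(\tau,b)\Big)d\tau+\alpha(b,b).
\]
Multiply by $\Psi_{aa}$, integrate, and exchange the order of $a$ and $\tau$:
\[
\EE[\mathcal{L}\phi^1]=\iint_{0<a<b}\big(\Psi\,(\mathcal{E}+1)\alpha+\Psi_a\alpha_b\big)\,da\,db+\int_0^\infty\Psi_a(b,b)\,\alpha(b,b)\,db .
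\]
On the wedge we have $\vartheta(b^2)J(ab)\le2$, and $\zeta$ is bounded. Together with \eqref{eq:diag}, this shows that $\Psi$, $\Psi_a$, $\mathcal{E}\Psi$ and $\Psi_{ab}$ are bounded. As $\alpha$ and its derivatives decay exponentially, we may integrate by parts. The field $\mathcal{E}$ is tangent to both sides of the wedge, so it gives no boundary term, and its adjoint is $-\mathcal{E}-2$. The boundary term from $\Psi_a\alpha_b$ cancels the last integral. By \eqref{eq:sign},
\[
\EE[\mathcal{L}\phi^1]=-\iint_{0<a<b}\alpha\,\big((\mathcal{E}+1)\Psi+\Psi_{ab}\big)\,da\,db\ge0 .
\]
This proves the lemma. \hfill$\blacksquare$

\end{document}
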